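# Sharp Throughput Guarantees for Transformer-Based In-Context Learning in CSMA

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer softmax transformer can predict CSMA contention windows from examples in its prompt. Hao, Li and Duan state that gradient descent reaches prediction loss $O(\epsilon^2)$ in logarithmically many steps, and deduce a throughput loss of $O(\bar N\epsilon T_P/T_\sigma)$ for at most $\bar N$ nodes. We improve the throughput loss to $O\big(\epsilon^2T_\sigma/(T_cN^2)\big)$ at every node density $N$, with no cap on $N$. The convergence statement fails as given, because the initialization can be a spurious local minimum. We therefore rectify the gradient, and prove a logarithmic number of updates for every feature dictionary on which the transformer can succeed at all. The guarantee extends to noisy features and adversarial densities. There the total throughput loss is bounded independently of the time horizon, and we prove a matching lower bound. With $n$ examples per backoff stage and labels of relative error $\sigma$, the same transformer attains throughput loss $O(\sqrt{T_\sigma/T_c}\,\sigma^2/n)$, which is optimal in the worst case.

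## 1 Introduction

The throughput of a WiFi cell depends on how well its contention windows fit the number of contending nodes. Bianchi's model [2] gives the best windows when this number is known, but in practice it changes without notice.

Hao, Li and Duan [1] address this problem by in-context learning (ICL). A one-layer transformer reads examples of collision states and contention window thresholds (CWTs), and predicts the CWT of a queried state. Their main result bounds the training time and then converts the prediction error into a throughput loss. The conversion is linear in the error and in the largest node density. With their protocol parameters, it is vacuous for an error of one slot.

In the CSMA literature, approximate analyses show that throughput depends mainly on the ratio of window size to node count [2, 3]. The recent study [4] computes local elasticities and numerical sensitivity indices. These works do not bound the loss from arbitrary errors in a whole table of CWTs. This leads to our first question:

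- *Q1. How much throughput does a prediction error really cost when the node density is unknown and unbounded?*

In the ICL literature, Huang, Cheng and Liang [5] reach excess loss $\epsilon^2$ in $\tilde O((K^2+K\epsilon^{-2})/\eta)$ gradient steps of size $\eta$, for $K$ orthonormal features and isotropic linear tasks. Li, Duan and Liang [6] state a logarithmic bound for separated features when $K=\Omega(1/\epsilon)$, and [1] builds on their analysis. Goel, Soltanolkotabi and Bartlett [7] obtain geometric convergence by preconditioning, for a fixed linear model with Gaussian inputs. All these analyses draw their data from one fixed distribution, which a changing channel need not supply. Our second question is:

- *Q2. Can the transformer be trained quickly with general features, arbitrary density changes and erroneous labels?*

There are two technical obstacles. First, the squared loss has spurious local minima when the features are linearly dependent. Second, a predicted table need not be monotone, so Bianchi's equation may have several solutions.

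Our main results are as follows. Here $\kappa=T_\sigma/T_c$ is the ratio of the idle slot time to the collision time.

- *Quadratic throughput loss at every density (Theorem 5.5).* Prediction loss $\epsilon^2$ costs at most $4\kappa\epsilon^2/N^2$ throughput, however the predictor was trained. The order in $\epsilon$, $N$ and $\kappa$ is sharp.
- *Training without distributional assumptions (Theorems 5.2, 5.6 and 5.7).* If the features have margin $\gamma$, a rectified gradient rule makes $O(\gamma^{-2}(1+\eta^{-1}\log(M/\epsilon)))$ updates on any sequence of prompts of length $M$. In online operation its total throughput loss is $O(\gamma^{-2})$, which is optimal.
- *Optimal robustness to erroneous data (Theorem 6.1).* For erroneous labels, [1] replaces the trained transformer by an abstract language model. We keep the trained transformer and obtain the optimal rate $\sqrt\kappa\,\sigma^2/n$.

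| | Stated in [1] | Proved here |
|---|---|---|
| Throughput loss at prediction loss $\epsilon^2$ | $O(\bar N\epsilon T_P/T_\sigma)$ | $4\kappa\epsilon^2/N^2$ |
| Training steps, features in $\mathbb R^d$ as in [1] | $\Theta\big(\frac{K\log(K/\epsilon)}{\eta\delta_0^2L^2\Delta^2}\big)$ | $O\big(\min\{d,K\}(1+\frac{\log(K/\epsilon)}{\eta})\big)$ |
| Data used in one step | the population | one prompt or any batch |
| Training prompts | i.i.d., non-degenerate Lipschitz tasks | any sequence with a margin |

Section 2 gives the model, and Section 3 examines the gradient descent benchmark. Section 4 presents our optimizer, and Section 5 analyzes it. Section 6 treats erroneous data, Section 7 evaluates the bounds, and Section 8 concludes. The proofs are in the appendices.

## 2 System Model and Problem Formulation

We use the channel model and the transformer of [1].

**Channel.** There are $N\ge2$ saturated nodes. A node's *stage* $k\in\{0,\dots,K\}$, where $K\ge1$, is its capped number of collisions since its last success. A *table* $W=(W_0,\dots,W_K)$ assigns a real CWT $W_k>1$ to each stage, and we write $b_k=W_k-1$. The attempt probability $\tau$ solves Bianchi's equation

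$$
y:=\frac{\tau}{1-\tau}=\frac{2}{B_W(p)},\qquad p=1-(1-\tau)^{N-1},\qquad B_W(p)=(1-p)\sum_{k<K}p^kb_k+p^Kb_K. \tag{1}
$$

Note that $B_W(p)$ is a convex combination of the $b_k$. The throughput is

$$
U(\tau)=\frac{N\tau(1-\tau)^{N-1}T_P}{(1-\tau)^NT_\sigma+N\tau(1-\tau)^{N-1}(T_s-T_c)+(1-(1-\tau)^N)T_c}. \tag{2}
$$

The times $T_\sigma,T_c,T_s,T_P$ are those of an idle slot, a collision, a success and a payload. We assume $0<T_\sigma\le T_c\le T_s$ and $T_P\le T_s$, as holds for the parameters of [1, 2].

Let $\tau^*$ maximize $U$, and let $y^*,p^*,U^*$ be the corresponding values. A table is *optimal for $N$* if it is nondecreasing and $\tau^*$ solves (1). Its *spread* is $b_K/b_0$. If $\hat\tau$ solves (1) for a table $\hat W$, the relative throughput loss is

$$
\Gamma=1-U(\hat\tau)/U^*.
$$

Since $U^*\le1$, this also bounds the absolute loss. When (1) has several solutions, our results hold for each of them.

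**Transformer.** A prompt consists of at most $M$ examples $(x_m,W_m)$ and a query $x_q$, where $M\ge2$. The features lie in the unit ball of $\mathbb R^d$. With weight matrix $Q$, the prediction and its loss are

$$
\hat W_q=\sum_ma_mW_m,\qquad a_m=\frac{\exp(x_m^\top Qx_q)}{\sum_j\exp(x_j^\top Qx_q)},\qquad \mathcal L(Q)=\mathbb E(\hat W_q-W_q)^2, \tag{3}
$$

where $W_q$ is the optimal CWT of the queried stage.

In the *dictionary model* of [1], stage $k$ has a fixed feature $v_k$. Each training prompt uses one of finitely many densities, with a strictly increasing optimal table. The stages of its $M$ examples and of its query are i.i.d. with probabilities $\nu_k\ge\nu_{\min}>0$. As in [1], $\Delta U$ denotes the expected absolute throughput loss when the queried CWT is replaced by its prediction.

## 3 Benchmark: ICL Trained by Gradient Descent

The convergence theorem of [1, Section 5.1] assumes that $\nu_k=\Theta(1/K)$ and that the features have pairwise distances $\Theta(\Delta)$. It also assumes non-degenerate $L$-Lipschitz tables with $L\Delta=O(1)$. It asserts that gradient descent from $Q=0$ reaches $\mathcal L=O(\epsilon^2)$ for every $\epsilon$. The following instance meets these assumptions with constant $L$ and $\Delta$.

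**Theorem 3.1.** *There is a dictionary of twelve equally likely unit vectors in $\mathbb R^2$, with optimal tables $b_k=c_N+k$, such that for every $M$*

$$
\nabla\mathcal L(0)=0,\qquad \mathcal L(0)\ge\tfrac{143}{12},\qquad \inf_Q\mathcal L(Q)\le121\left(\tfrac{11}{12}\right)^M.
$$

*For all sufficiently large $M$, the point $Q=0$ is a strict local minimum.*

Appendix A gives the proof, and also a stationary example with arbitrarily large $K$. On these instances gradient descent never moves, whatever its step sizes or preconditioner. Yet the transformer can represent an accurate predictor. A guarantee for general features therefore needs a different training rule.

## 4 Transformer-Based ICL with Rectified Gradients

We keep the four-step design of [1]. The main change is in Step IV.

### 4.1 Step I: ICL Data Collection

For a prompt, let $I$ be the set of examples at the stage of the query. We call the prompt *covered* if $I\neq\emptyset$, and then let $x^+$ be the mean feature over $I$. Uncovered prompts are ignored in training.

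The set $I$ is used only for training. With exact features it equals $\{m:x_m=x_q\}$. With exact labels from a strictly increasing table it equals $\{m:W_m=W_q\}$. Otherwise it is read from the logged collision counters.

**Assumption 1 (margin).** There are $\gamma>0$ and $Q^*$ with $\|Q^*\|_F\le1$ such that every covered training prompt satisfies $(x^+-x_m)^\top Q^*x_q\ge\gamma$ for all $m\notin I$.

The optimizer knows neither $Q^*$ nor $\gamma$. Since the features lie in the unit ball, we may take $\gamma\le2$. Margins between tokens were used in [8, 9] to study the implicit bias of attention.

### 4.2 Steps II & III: Prompt Construction and Embedding

The next lemma shows that Assumption 1 is necessary in the dictionary model, and that it is easy to arrange.

**Lemma 4.1.**

*(a) A dictionary has a positive margin on all covered prompts if and only if some $Q$ has error below $|W_j-W_k|/2$ on every prompt with one stage-$k$ example, one stage-$j$ example and a stage-$k$ query, for $j\ne k$.*

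*(b) Unit vectors at pairwise distance at least $\Delta$ that span $d'$ dimensions have margin $\Delta^2/(2\sqrt{d'})$. Half of this margin remains if each observed feature is perturbed by at most $\Delta^2/16$ within the unit ball.*

*Proof.* See Appendix B.

For a general dictionary, we translate and scale the features into the unit ball. We then apply the standard lift $x\mapsto(x,\sqrt{1-\|x\|^2})$ [10], which gives unit vectors and does not decrease distances. If all pairwise distances have the same order, as in [1], Lemma 4.1(b) gives

$$
\gamma^{-2}=O(\min\{d,K\}). \tag{4}
$$

On the sphere, as in the orthonormal model of [5], a large multiple of the identity is already a good weight matrix. Our training rule does not use this fact. Under Assumption 1 alone, a good matrix has to be learned (Theorem 5.7).

### 4.3 Step IV: Transformer Training

For a covered prompt, define

$$
A=\sum_{m\in I}a_m,\qquad \bar W=\frac1A\sum_{m\in I}a_mW_m,\qquad R=\max_mW_m-\min_mW_m,
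$$

$$
g_m=a_m(W_m-\hat W_q)(\hat W_q-\bar W).
$$

We call the prompt *violated* if $|\hat W_q-\bar W|>\epsilon R$.

With exact labels we have $\bar W=W_q$. Since $\sum_mg_m=0$, the negative gradient of $\frac12(\hat W_q-W_q)^2$ is then $\sum_mg_m(x^+-x_m)x_q^\top$. A term with $m\notin I$ and $g_m<0$ moves attention to a wrong example whose label happens to offset the current error. We delete these terms and those with $m\in I$, and normalize the rest:

$$
G=\sum_{m\notin I}w_m(x^+-x_m)x_q^\top,\qquad w_m=\frac{\max\{g_m,0\}}{\sum_{j\notin I}\max\{g_j,0\}}. \tag{5}
$$

Computing $G$ has the same order of cost as computing the gradient.

> **Algorithm 1: Rectified gradient training**
>
> **Input:** step size $\eta>0$ and precision $\epsilon\in(0,1)$.
>
> 1. Set $Q\leftarrow0$.
> 2. Receive a batch, that is, a probability distribution on prompts. It may be a single prompt, a minibatch or a population.
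> 3. If violated prompts have positive probability, update $Q\leftarrow Q+\eta\,\mathbb E[G\mid\text{violated}]$.
> 4. Return to line 2. If the batch is always the same, stop at the first step without an update.

## 5 Performance Analysis

### 5.1 Convergence Analysis of Algorithm 1

The key fact is that a large prediction error forces $G$ to be poorly aligned with the current weights, whatever the labels are.

**Lemma 5.1.** *On every violated prompt, $G$ is well defined and $\langle G,Q\rangle\le\ln(M/\epsilon)$.*

**Theorem 5.2.** *Under Assumption 1, for any $\eta>0$, any labels and any adaptively chosen sequence of batches, the number of updates of Algorithm 1 is at most*

$$
T^*=\frac1{\gamma^2}\left(4+\frac{2\ln(M/\epsilon)}{\eta}\right).
$$

*In every other step, $|\hat W_q-\bar W|\le\epsilon R$ almost surely on the covered prompts of the batch.*

*Proofs.* See Appendix C.

The choice $\eta=\ln(M/\epsilon)$ gives $T^*=6/\gamma^2$ at any precision. Given Lemma 5.1, the proof is Novikoff's perceptron argument [11], and (5) has the form of the multiclass updates of Crammer and Singer [12]. Step counts independent of the precision are known for convex logistic regression with large steps [13, 14, 15]. Lemma 5.1 makes this argument available for the regression error of attention.

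Training also transfers to unseen densities. For $j\ne k$, the *$(k,j)$-probe* has one stage-$k$ example, $M-1$ stage-$j$ examples and a stage-$k$ query.

**Corollary 5.3.** *In the dictionary model with margin $\gamma$, run Algorithm 1 on the population, or only on the $K(K+1)$ probes of one strictly increasing table. It stops within $T^*$ updates, and then $1-A\le\epsilon$ on every covered prompt. For every test table $W$,*

$$
\mathcal L\le(W_K-W_0)^2\left(\epsilon^2+e^{-M\nu_{\min}}\right).
$$

*Proof.* See Appendix D.

Under the assumptions of [1], $W_K-W_0=O(1)$, so prompts of length $M=O(K\log(1/\epsilon))$ give $\mathcal L=O(\epsilon^2)$. By (4), this takes $O(\min\{d,K\}(1+\eta^{-1}\log(K/\epsilon)))$ updates.

### 5.2 Throughput Guarantee

We first determine the cost of any error in the attempt probability. Put

$$
\mu=(N-1)\tau^*,\qquad \psi(r)=\frac{(r-1)^2}{r}=\psi(1/r).
$$

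**Lemma 5.4.** *For every $N\ge2$, we have $\sqrt\kappa/2\le\mu\le\min\{1,\sqrt{2\kappa}\}$. For every $\hat\tau\in(0,1)$, with odds $\hat y=ry^*$,*

$$
\frac{T_c}{7T_s}\min\{1,\mu\psi(r)\}\le\Gamma\le\frac{\mu}{2-\mu}\,\psi(r).
$$

*Proof.* See Appendix E.

**Theorem 5.5.** *Let $W$ be optimal for $N$, and let $\hat W$ be any table.*

*(a) If $\theta^{-1}\le\hat b_k/b_k\le\theta$ for all $k$, then $\Gamma\le\frac{\mu}{2-\mu}\psi(\theta)\le\sqrt{2\kappa}\,\psi(\theta)$.*

*(b) If $E=\max_k|\hat W_k-W_k|$, then $\Gamma\le4\kappa E^2/N^2$. If also $E\le N/(2\sqrt\kappa)$, then $\Gamma\le3\kappa^{3/2}E^2/N^2$.*

*In particular, $\Delta U\le4\kappa\mathcal L/N^2$ at density $N$. For every $N$ and $\kappa$, each bound in (a) and (b), capped at 1, is attained by some pair of tables up to a factor $O(T_s/T_c)$.*

*Proof.* See Appendix F.

The bound of [1] grows with the density and with the packet duration. Theorem 5.5 shows that the worst-case cost of a small absolute error falls with both. Rounding the predictions up to integers adds at most 1 to $E$.

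We now combine the two analyses, and also consider *online operation*. In round $t$, the environment chooses a density $N_t$, an optimal table, exactly labelled examples that include every stage, and one query feature per stage. The access point deploys the predicted table and suffers loss $\Gamma_t$. It then passes the $K+1$ prompts to Algorithm 1 as a batch.

**Theorem 5.6 (main theorem).**

*(a) In the setting of Corollary 5.3, let $M\ge2\nu_{\min}^{-1}\ln(1/\epsilon)$. After at most $T^*$ updates, at every density $N\ge2$ and for every optimal table $W$,*

$$
\Delta U\le\frac{8\kappa(W_K-W_0)^2\epsilon^2}{N^2}.
$$

*If $W$ has spread at most $\rho$ and the examples include every stage, the whole predicted table satisfies $\Gamma\le\sqrt{2\kappa}\,\rho^2\epsilon^2$.*

*(b) Consider $T\ge2$ online rounds that satisfy Assumption 1, with spreads at most $\rho$. Take $\epsilon=1/(\rho\sqrt T)$ and $\eta=\ln(M/\epsilon)$. Then for every sequence of densities,*

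$$
\sum_{t=1}^T\Gamma_t\le\frac{10}{\gamma^2}\min\{1,\sqrt{2\kappa}\,\rho\}.
$$

*Proof.* See Appendix G.

For a given margin and spread, the bound in (b) does not depend on $T$, $M$, $K$ or the densities. No rule for training this transformer has a better worst-case order.

**Theorem 5.7.** *Let $\kappa\le1/128$, $\rho\ge8$, $\gamma\le2$ and $T\ge4/\gamma^2$. Consider any randomized rule that chooses $Q$ from the earlier rounds. There is a sequence with $K=1$, $M=2$, margin $\gamma$ and spread $\rho$ on which*

$$
\mathbb E\sum_{t=1}^T\Gamma_t\ge\frac{T_c}{224\,T_s}\cdot\frac{\min\{1,\sqrt\kappa\,\rho\}}{\gamma^2}.
$$

*Proof.* See Appendix H.

## 6 Extension to Erroneous Data Input

### 6.1 Extended System Model

We return to the dictionary model with margin $\gamma$, and allow errors in both training and test prompts. Given the table and the stages, the labels are independent. All labels at stage $k$ share an unknown law with mean $W_k$, supported within distance $\sigma b_k$ of $W_k$. The value $\sigma=2/3$ covers symmetric $\pm60\%$ errors, the largest level tested in [1], whenever $W_0\ge10$.

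### 6.2 Robustness Analysis

**Theorem 6.1.** *Let $\kappa\le1/128$ and $0<\sigma\le2/3$.*

*(a) Run Algorithm 1 on the erroneous population with $\epsilon\le1/(24\rho)$. It stops within $T^*$ updates. Fix any density, any optimal table of spread at most $\rho$, and any list of at most $M$ example stages that contains each stage at least $n$ times. The predicted table satisfies*

$$
\mathbb E\,\Gamma\le40\sqrt\kappa\left(\frac{\sigma^2}{n}+4\rho^2\epsilon^2\right).
$$

*(b) Let $K=1$. For any rule that maps $n$ examples per stage to a table, there are a density, an optimal table of spread 2 and admissible label laws such that*

$$
\mathbb E\,\Gamma\ge c\,\frac{T_c}{T_s}\,\frac{\sqrt\kappa\,\sigma^2}{n},
$$

*where $c>0$ is an absolute constant.*

*Proof.* See Appendix I.

Label errors therefore leave the bound on the number of updates unchanged. With $\epsilon=\sigma/(24\rho\sqrt n)$, the upper and lower bounds match up to a factor $O(T_s/T_c)$. Part (b) applies to every predictor, including a large language model.

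## 7 Numerical Evaluation of the Bounds

We evaluate the bounds at the parameters of [1]: $T_\sigma=50$, $T_c=8783$, $T_s=8982$ and $T_P=8184$ microseconds. Then $\kappa<0.0057<1/128$ and $T_s/T_c<1.023$. The entries below are values of proved bounds, not simulation results.

| Prediction error | Density | Bound on $\Gamma$ from Theorem 5.5 |
|---|---|---|
| at most one slot in every CWT | $N=100$ | $1.3\times10^{-7}$ |
| at most a factor 1.2 in every $b_k$ | any | 0.19% |
| at most a factor 2 in every $b_k$ | any | 2.9% |

For a one-slot error in a single CWT at $\bar N=100$, the Lipschitz bound of [1] equals 2046, although throughput never exceeds 1.

## 8 Conclusion

We determined how prediction errors translate into throughput loss for an in-context CSMA optimizer. We also gave a training rule that works for every learnable dictionary and under arbitrary density changes. Its online loss and its loss under erroneous labels have optimal worst-case order.

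As in [1], throughput is measured in Bianchi's model, and accuracy requires the prompt to contain the queried stage. Our convergence theorem concerns the rectified rule, since Theorem 3.1 excludes the same conclusion for plain gradient descent.

## Appendix A: Proof of Theorem 3.1

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/3}$. Write $k=4a+j$ with $a\in\{0,1,2\}$ and $j\in\{0,1,2,3\}$, and set $v_k=\omega^a\mathrm i^j$. These are the vertices of a regular 12-gon.

The table $b_k=c_N+k$ is optimal when $c_N=2/y^*-\sum_{k=1}^{11}(p^*)^k$. By (7) below, $p^*\le1-1/e$ and $2/y^*\ge2$. Hence $c_N\ge3-e>0$.

The attention weights sum to one, so we may replace the labels by $f=k-\frac{11}2=4(a-1)+(j-\frac32)$. For a uniform vertex $x$, the indices $a$ and $j$ are independent. This gives

$$
\mathbb Ex=\mathbb Ex^2=\mathbb Ef=\mathbb Efx=\mathbb Efx^2=0,\qquad \mathbb Ef^2=\tfrac{143}{12},
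$$

$$
|\mathbb Ef^2x^2|=2\,\big|\mathbb E\,4(a-1)\omega^{2a}\big|\,\big|\mathbb E(j-\tfrac32)(-1)^j\big|=\tfrac4{\sqrt3}.
$$

In particular, $f$ is orthogonal to every real polynomial of degree at most two in the coordinates of $x$.

Let $\langle\cdot\rangle$ denote the average over the $M$ examples. For $u\in\mathbb R^2$, put $z=u^\top x$ and $m_i(u)=\mathbb E\big[(\langle fe^z\rangle/\langle e^z\rangle)^i\big]$. Then

$$
\mathcal L(Q)=\mathbb Ef^2-2\,\mathbb E[f(x_q)m_1(Qx_q)]+\mathbb E\,m_2(Qx_q).
$$

The middle term is $O(\|Q\|^3)$ by orthogonality. The last term has no linear part, because $\mathbb Ex_q=0$. Hence $\nabla\mathcal L(0)=0$ and $\mathcal L(0)\ge143/12$.

The quadratic part of $m_2(u)$ is

$$
\mathbb E\Big[\langle fz\rangle^2+\langle f\rangle\langle fz^2\rangle-4\langle f\rangle\langle fz\rangle\langle z\rangle+3\langle f\rangle^2\langle z\rangle^2-\langle f\rangle^2\langle z^2\rangle\Big].
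$$

The variables $f,z,fz,fz^2$ are centered, and a product of three or four centered averages has mean $O(M^{-2})$. So this expression equals

$$
\frac{2\,\mathbb Ef^2z^2-\mathbb Ef^2\,\mathbb Ez^2}{M}+O\!\left(\frac{|u|^2}{M^2}\right).
$$

Since $z^2=\frac12|u|^2+\frac12\mathrm{Re}(x^2\bar u^2)$, the numerator is at least $(\frac{143}{24}-\frac4{\sqrt3})|u|^2\ge3|u|^2$. Also $\mathbb E|Qx_q|^2=\frac12\|Q\|_F^2$. The Hessian at 0 is therefore positive definite for large $M$.

Now let $Q$ be a multiple of the identity that tends to $+\infty$. The error tends to zero on covered prompts and is at most 11 on the others. This gives the bound on the infimum. ∎

Stationarity used only $\mathbb Ef=0$ and $\mathbb Ex=\mathbb Efx=0$. These identities persist if we place copies of the polygon in orthogonal planes, number them consecutively, and take $b_k=c_N+k/K$. This gives $\nabla\mathcal L(0)=0$ and $\mathcal L(0)\ge1/12$ for arbitrarily large $K$, with constant $L$ and $\Delta$.

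## Appendix B: Proof of Lemma 4.1

(a) On the two-example prompt, the error is $(1-A)|W_j-W_k|$. It is below $|W_j-W_k|/2$ exactly when $(v_k-v_j)^\top Qv_k>0$. There are finitely many pairs $(k,j)$, so this holds for all of them if and only if $Q/\|Q\|_F$ has a positive margin.

(b) Let $\Pi$ be the projection onto the span of the dictionary, and take $Q^*=\Pi/\sqrt{d'}$. Then

$$
(v_k-v_j)^\top\Pi v_k=\tfrac12\|v_k-v_j\|^2\ge\Delta^2/2.
$$

Perturbations of size $\zeta$ move $x^+-x_m$ by at most $2\zeta$ and $x_q$ by at most $\zeta$. They change the bilinear form by at most $4\zeta\le\Delta^2/4$. ∎

## Appendix C: Proofs of Lemma 5.1 and Theorem 5.2

**Lemma 5.1.** Put $\delta=|\hat W_q-\bar W|>\epsilon R$. The definitions give

$$
\sum_mg_m=0,\qquad \sum_{m\in I}g_m=-A\delta^2.
$$

For exact labels, the second identity also appears in [1]. It follows that the denominator in (5) is at least $A\delta^2>0$.

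Let $z_m=x_m^\top Qx_q$ and $z^+=(x^+)^\top Qx_q$. Since $z^+$ is the mean of $z_j$ over $j\in I$, we have $\sum_{j\in I}e^{z_j}\ge e^{z^+}$. Also $|W_m-\hat W_q|\le R$. Hence

$$
w_m\le\frac{a_mR\delta}{A\delta^2}\le\frac{a_m}{\epsilon A}\le\frac{e^{z_m-z^+}}{\epsilon}.
$$

Thus $z^+-z_m\le\ln\frac1{\epsilon w_m}$ whenever $w_m>0$. The probability vector $w$ has entropy at most $\ln M$, so

$$
\langle G,Q\rangle=\sum_{m\notin I}w_m(z^+-z_m)\le\ln\frac1\epsilon+\ln M.\qquad∎
$$

**Theorem 5.2.** Every violated prompt satisfies

$$
\|G\|_F\le2,\qquad \langle G,Q^*\rangle\ge\gamma,\qquad \langle G,Q\rangle\le\ln(M/\epsilon).
$$

Averaging preserves all three inequalities. After $t$ updates, we therefore have

$$
\eta\gamma t\le\langle Q,Q^*\rangle\le\|Q\|_F,\qquad \|Q\|_F^2\le t\left(2\eta\ln(M/\epsilon)+4\eta^2\right).
$$

Together these give $t\le T^*$. In a step without an update, violated prompts have probability zero. ∎

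## Appendix D: Proof of Corollary 5.3

Theorem 5.2 bounds the number of updates. Each probe has positive probability in either batch, so none is violated when the algorithm stops.

On the $(k,j)$-probe, $|\hat W_q-\bar W|=(1-A)R$ with $R>0$. Hence $1-A\le\epsilon$, that is,

$$
(M-1)\exp\big((v_j-v_k)^\top Qv_k\big)\le\frac{\epsilon}{1-\epsilon}\qquad(j\ne k). \tag{6}
$$

Any covered prompt has at least one matching example and at most $M-1$ others. So (6) gives $(1-A)/A\le\epsilon/(1-\epsilon)$, and the error is at most $\epsilon(W_K-W_0)$.

A prompt is uncovered with probability at most $e^{-M\nu_{\min}}$, and its error is at most $W_K-W_0$. ∎

## Appendix E: Proof of Lemma 5.4

We work with the odds $y$, as in [16]. Let $F(y)=(1+y)^N$ and $h(y)=(F(y)-1+\kappa)/y$. Then (2) becomes

$$
T_P/U=T_s-T_c+T_c\,h(y)/N.
$$

**The optimum.** We have $y^2h'(y)=\int_0^ysF''(s)\,ds-\kappa$. So $h$ has a unique minimizer $y^*$. It satisfies $h(y^*)=F'(y^*)$ and Bianchi's condition [2]

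$$
\kappa=\int_0^{y^*}sF''(s)\,ds=1-(1+y^*)^{N-1}\big(1-(N-1)y^*\big).
$$

Since $\kappa\le1$, we get $(N-1)y^*\le1$, and hence $(1+y^*)^N\le4$. Bounding $F''$ by its values at the two endpoints gives

$$
\tfrac12N(N-1)(y^*)^2\le\kappa\le\tfrac12N(N-1)(\tau^*)^2(1+y^*)^N\le4\mu^2.
$$

Consequently,

$$
\frac{\sqrt\kappa}2\le\mu\le(N-1)y^*\le\min\{1,\sqrt{2\kappa}\},\qquad \frac{\sqrt\kappa}{2N}\le y^*\le\frac{2\sqrt\kappa}N. \tag{7}
$$

**An identity for the loss.** Let $y=ry^*$ and $D=F(y)-F(y^*)-F'(y^*)(y-y^*)\ge0$. From $h(y^*)=F'(y^*)$ we get $yh(y)=D+yF'(y^*)$. Therefore

$$
\Gamma=\frac{D}{(T_s/T_c-1)Ny+D+yF'(y^*)}.
$$

Put $\lambda=D/(D+yF'(y^*))$. Since $F'(y^*)\ge N$, we have $(T_c/T_s)\lambda\le\Gamma\le\lambda$. Note also that $y^*F''(y^*)/F'(y^*)=\mu$.

**Upper bound for $r\le1$.** Here $D\le\frac12F''(y^*)(y-y^*)^2$. Hence $\lambda\le D/(yF'(y^*))\le\mu\psi(r)/2$.

**Upper bound for $r>1$.** Put $s=(y-y^*)/(1+y^*)=\tau^*(r-1)$. For $j\ge1$ we have $\binom N{j+1}\le\frac{N-1}2\binom Nj$. Thus

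$$
D=F(y^*)\sum_{j\ge2}\binom Njs^j\le\frac{(N-1)s}2\big(F(y)-F(y^*)\big)=\frac{\mu(r-1)}2\big(D+F'(y^*)(y-y^*)\big).
$$

Dividing by $D+yF'(y^*)$ gives

$$
\lambda\le\frac{\mu(r-1)}2\left(1-\frac1r+\frac\lambda r\right)\le\frac\mu2\psi(r)+\frac\mu2\lambda.
$$

Hence $\lambda\le\frac\mu{2-\mu}\psi(r)$.

**Lower bound.** By (7), $F''\ge F''(0)\ge F''(y^*)/e$ on $[0,\infty)$. So $D/(yF'(y^*))\ge\mu\psi(r)/(2e)$, and

$$
\lambda\ge\frac{\mu\psi(r)}{2e+\mu\psi(r)}\ge\frac17\min\{1,\mu\psi(r)\}.\qquad∎
$$

## Appendix F: Proof of Theorem 5.5

Let $(\hat y,\hat p)$ be any solution of (1) for $\hat W$, and put $r=\hat y/y^*$. We use the monotonicity familiar from [17], but only for the optimal table. The function $B_W(p)=b_0+\sum_{k=1}^Kp^k(b_k-b_{k-1})$ is nondecreasing.

If $\hat y\ge y^*$, then $\hat p\ge p^*$, and so

$$
B_{\hat W}(\hat p)=2/\hat y\le2/y^*\le B_W(\hat p).
$$

If $\hat y\le y^*$, both inequalities reverse. In either case,

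$$
2/y^*\ \text{ lies between }\ B_{\hat W}(\hat p)=2/\hat y\ \text{ and }\ B_W(\hat p). \tag{8}
$$

(a) The two endpoints in (8) have ratio in $[\theta^{-1},\theta]$. Hence $r\in[\theta^{-1},\theta]$, and Lemma 5.4 applies.

(b) The two endpoints differ by at most $E$. By (7),

$$
|1/r-1|\le Ey^*/2\le\xi:=E\sqrt\kappa/N.
$$

If $\xi\le1/2$, then $\psi(r)\le2\xi^2$. This gives $\Gamma\le2\mu\xi^2\le\min\{2,3\sqrt\kappa\}\,\xi^2$. If $\xi>1/2$, then $\Gamma\le1\le4\xi^2$.

When only the queried CWT is replaced, $E=|\hat W_q-W_q|$. Taking expectations gives the bound on $\Delta U$.

**Sharpness.** Take the constant optimal table $b_k=2/y^*$, and use (7) and the lower bound of Lemma 5.4.

- For (a), let $\hat b_k=\theta b_k$. Then $r=1/\theta$.
- For the first bound in (b), let $\hat b_k\downarrow0$. Then $\Gamma\to1$, while $E\le2/y^*\le4N/\sqrt\kappa$.
- For the second bound in (b), let $\hat b_k=b_k+E$. Then $1/r=1+Ey^*/2\le3/2$, so $\psi(r)\ge\kappa E^2/(24N^2)$. ∎

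## Appendix G: Proof of Theorem 5.6

Suppose that $|\hat W_k-W_k|\le\epsilon(W_K-W_0)$ for all $k$. Both $\hat b_k$ and $b_k$ lie in $[b_0,b_K]$, so they differ by at most $\epsilon\rho\min\{\hat b_k,b_k\}$. Theorem 5.5(a) with $\theta=1+\epsilon\rho$ gives

$$
\Gamma\le\mu\epsilon^2\rho^2\le\min\{1,\sqrt{2\kappa}\}\,\epsilon^2\rho^2. \tag{9}
$$

(a) Corollary 5.3 gives $\mathcal L\le2(W_K-W_0)^2\epsilon^2$, and Theorem 5.5 then bounds $\Delta U$. The claim about the whole table follows from Corollary 5.3 and (9).

(b) The rounds without an update satisfy (9). Their total loss is at most $\min\{1,\sqrt{2\kappa}\}$.

At most $6/\gamma^2$ rounds have an update. In each of them, Theorem 5.5(a) applies with $\theta=\rho$. Since $\psi(\rho)\le\rho$, it gives $\Gamma_t\le\min\{1,\sqrt{2\kappa}\,\rho\}$. Adding the two contributions and using $1\le4/\gamma^2$ proves the claim. ∎

## Appendix H: Proof of Theorem 5.7

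We adapt the standard orthogonal construction for perceptron lower bounds. Let $J=\lfloor4/\gamma^2\rfloor\ge2/\gamma^2$. Take orthonormal vectors $u,e_1,\dots,e_J$ and independent uniform signs $s_1,\dots,s_J$. Fix any $N$ and its optimal table with $b_1=\rho b_0$.

The examples are always $(u,W_0)$ and $(-u,W_1)$. In round $t\le J$, the queries for stages 0 and 1 are $s_te_t$ and $-s_te_t$. Later rounds repeat round $J$. The matrix $Q^*=J^{-1/2}u\sum_ts_te_t^\top$ has margin $2/\sqrt J\ge\gamma$.

The matrix $Q$ used in round $t\le J$ is independent of $s_t$. So $s_tu^\top Qe_t\le0$ with probability at least $1/2$. On this event, $\hat b_0\ge\hat b_1$ and $\hat b_0+\hat b_1=b_0+b_1$. Consider any solution of (1).

If $\hat p\le1/2$, then $B_{\hat W}(\hat p)\ge(b_0+b_1)/2$. Since $p^*\le\mu$,

$$
\frac1r=\frac{B_{\hat W}(\hat p)}{B_W(p^*)}\ge\frac{\rho}{2(1+\mu\rho)}\ge\vartheta:=\frac14\min\{\rho,1/\mu\}.
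$$

If $\hat p>1/2$, then $(N-1)\hat\tau>1/2$. Hence $r\ge\hat\tau/\tau^*>1/(2\mu)\ge\vartheta$.

Since $\rho\ge8$ and $\mu\le1/8$, we have $\vartheta\ge2$. So $\psi(r)\ge\vartheta/4$ in both cases. Lemma 5.4 now gives

$$
\Gamma_t\ge\frac{T_c}{112\,T_s}\min\{1,\mu\rho\}\ge\frac{T_c}{224\,T_s}\min\{1,\sqrt\kappa\,\rho\}.
$$

The expected number of such rounds is at least $J/2\ge\gamma^{-2}$. Hence some fixed choice of signs satisfies the claimed bound. ∎

## Appendix I: Proof of Theorem 6.1

### I.1 Upper bound

**Training.** Theorem 5.2 allows arbitrary labels, so the algorithm stops within $T^*$ updates. At that point, $|\hat W_q-\bar W|\le\epsilon R$ almost surely on each probe. By continuity, this holds on the whole support of the labels.

Fix a training table and $j\ne k$. The two label laws have different means, so their supports contain points $u_k\ne u_j$. Give the stage-$k$ example of the probe the label $u_k$, and all the others the label $u_j$. As in Appendix D, this yields (6). Hence $1-A\le\epsilon$ on every covered prompt.

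**Prediction.** Examples at the same stage receive equal attention. Let $\bar b_k$ be the mean of $W_m-1$ over the examples at stage $k$. Since $R\le2b_K$,

$$
|\hat b_k-\bar b_k|\le2\epsilon\rho\,b_k\le b_k/12. \tag{10}
$$

Thus $\hat b_k/b_k\in[1/4,7/4]$, and (8) gives $r\in[1/4,4]$.

**Reduction to one linear statistic.** For every table $V$, monotone or not, the function $S_V(p)=B_V(p)/(1-p)$ is increasing. Equation (1) can be written as

$$
\phi(y)S_V(p)=2,\qquad \phi(y)=y(1+y)^{-(N-1)}.
$$

For $y\le4y^*$, we have $d\ln\phi/d\ln y=1-(N-1)\tau\ge1-4\mu\ge1/2$.

Put $X=B_{\hat W}(p^*)/B_W(p^*)$. If $r\ge1$, then

$$
\sqrt r\le\frac{\phi(\hat y)}{\phi(y^*)}=\frac{S_W(p^*)}{S_{\hat W}(\hat p)}\le\frac1X.
$$

If $r\le1$, both inequalities reverse. Hence $|\ln r|\le2|\ln X|$.

Since $X\ge1/4$, we have $|\ln X|\le2|X-1|$. Also $\psi(r)\le\frac54\ln^2r$ on $[1/4,4]$, and $\mu/(2-\mu)\le\sqrt\kappa$. Lemma 5.4 therefore gives

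$$
\Gamma\le20\sqrt\kappa\,(X-1)^2.
$$

Finally, $X$ is a convex combination of the ratios $\hat b_k/b_k$ with deterministic weights. Each $\bar b_k/b_k$ has mean 1 and variance at most $\sigma^2/n$. By (10), $\mathbb E(X-1)^2\le2\sigma^2/n+8\epsilon^2\rho^2$. ∎

### I.2 Lower bound

We use Le Cam's two-point method [18]. Put $\delta=\sigma/(8\sqrt n)$ and $N_2=\lceil(1+\delta)N_1\rceil$, and let $N_1\to\infty$.

By Bianchi's condition and (7), $N_iy_i^*\to\chi$, where $\chi\in(0,1/8]$ is the unique positive root of $e^\chi(1-\chi)=1-\kappa$. Let $b^{(i)}$ be the optimal table of spread 2 for $N_i$, so that $b_0^{(i)}=2/(y_i^*(1+p_i^*))$. Then $b^{(2)}=(1+\delta')b^{(1)}$ with $\delta'\to\delta$.

**The two prompt laws are close.** At stage $k$, let $W_m-1$ take the two values $(1\pm\sigma/2)b_k^{(1)}$. The larger value has probability $1/2$ at density $N_1$ and probability $1/2+\delta'/\sigma$ at density $N_2$. Both laws are admissible for large $N_1$.

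The Kullback–Leibler divergence of the second prompt law from the first is at most $2n\cdot4(\delta'/\sigma)^2$, which tends to $1/8$. By Pinsker's inequality, their total variation distance is eventually below $1/2$.

**No table suits both densities.** Suppose that one table has solutions $(y_i,p_i)$ at the two densities, with $r_i=y_i/y_i^*$ and $|\ln r_i|\le\delta/10$. Then

$$
y_1/y_2\ge e^{-\delta/5}(1+\delta)-o(1).
$$

On the other hand, $p_i=1-e^{-\chi r_i}+o(1)$, uniformly over such tables. Both $\ln(1-e^{-\chi r})$ and $\chi r$ are 1-Lipschitz functions of $\ln r$ in this range. By (1) with $K=1$,

$$
\frac{y_1}{y_2}=\frac{B_{\hat W}(p_2)}{B_{\hat W}(p_1)}\le\max\left\{\frac{p_2}{p_1},\frac{1-p_2}{1-p_1}\right\}\le e^{\delta/5}+o(1).
$$

Since $1+\delta>e^{2\delta/5}$, the two bounds contradict each other for large $N_1$.

**Conclusion.** At one of the two densities, with probability at least $1/4$, every solution for the output table has $|\ln r|>\delta/10$. Since $\psi(r)\ge\ln^2r$, Lemma 5.4 gives

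$$
\mathbb E\,\Gamma\ge\frac14\cdot\frac{T_c}{7T_s}\cdot\frac{\sqrt\kappa}2\cdot\frac{\sigma^2}{6400\,n}.\qquad∎
$$
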